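# The Sample Complexity of High-Dimensional Data Publication via Noisy Marginal Tables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many differentially private synthesizers, including the junction tree method of Chen et al. (KDD 2015), estimate a joint distribution from noisy marginal tables. In this paper, we determine how many records this form of access requires. Let the records be drawn independently from a junction tree distribution on $d$ four-valued attributes with cliques of at most $s$ attributes. Fix $s$, a small total variation error and a privacy parameter of at most 1. We allow tables of any order, adaptively chosen tables and noise scales, and arbitrary post-processing. If the dependency graph is known, the required number of records is $\Theta(d^2)$ for Laplace noise under pure privacy and $\Theta(d^{3/2})$ for Gaussian noise under concentrated privacy. Measuring each clique once is therefore optimal up to a constant. If the graph is unknown and $s\ge2$, the answers are $\tilde\Theta(d^{s+1})$ and $\tilde\Theta(d^{1+s/2})$. An unrestricted private mechanism needs only $\tilde O(d)$ records in every case. For tables of constant order, the known-graph bounds persist when private selection steps are added.

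**Keywords:** Differential privacy, joint distribution, marginal table, junction tree, lower bound

## 1. INTRODUCTION

A common way to publish high-dimensional data under differential privacy [9] is to measure some marginal tables with noise and then fit a model to them. Chen et al. [6] follow this approach in *JTree*, whose goal is to preserve the joint distribution. JTree learns a dependency graph, forms a junction tree, merges cliques into clusters, measures the clusters and post-processes the noisy counts. Much of its design aims to avoid dividing the privacy budget into many portions.

It is natural to ask how far such improvements can go. For Bayesian networks of constant degree, Li et al. [15] bound the total variation error of noisy tables by $\tilde O(d^2/(n\epsilon))$, against a lower bound of $\Omega(d/(n\epsilon))$ for all private mechanisms. They suggest better post-processing as a way to improve the former. One could also hope to gain from better merging, unequal budgets or adaptive measurement. We show that, for independently sampled records, all of these together gain only a constant factor in the worst case.

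Two difficulties stand in the way of such a bound. First, very large tables can be released implicitly [7], and on some distributions they reduce the noise by a factor of $d$ (Example 1). We therefore cannot assume that tables are small. Second, every measurement reuses the same records, so a later table may extract information that an earlier, larger table left spread over many cells.

**Contributions.** Our main contribution is a tight lower bound for *table mechanisms*, which see the data only through adaptively chosen noisy tables of any order. Table 1 summarizes the results.

First, we settle the case of a known graph. For $k$ cliques of $p$ cells each, Laplace tables need $\Omega(pk^2/(\alpha\epsilon))$ records in the worst case to reach error $\alpha\le1/48$ when $\epsilon\le1$. The bound holds for binary attributes when $p=4$. Measuring the unmerged cliques with equal budgets matches it, apart from a sampling term $O(kp/\alpha^2)$.

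Second, we show that when the graph is unknown, measuring all $\binom ds$ tables is optimal among table mechanisms up to logarithmic factors, for fixed $s$ and $\alpha$. For $s=2$ this is the $\binom d2$-way split that Chen et al. set out to avoid.

Third, we extend the known-graph bound to mechanisms that also use the exponential mechanism or threshold tests on tables of order at most $w$, at the loss of a factor $w$. These are the steps used by PrivBayes [21], MWEM on marginals [11], MST [17] and AIM [18].

**Table 1: Records needed for $d$ four-valued attributes and cliques of at most $s\ge2$ attributes, with $s$, $\alpha\le1/48$ and $\epsilon,\rho\le1$ fixed**

| Access to the data | Privacy | Known graph | Unknown graph |
|---|---|---|---|
| Laplace tables of any order | pure | $\Theta(d^2)$ | $\tilde\Theta(d^{s+1})$ |
| Gaussian tables of any order | concentrated | $\Theta(d^{3/2})$ | $\tilde\Theta(d^{1+s/2})$ |
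| Constant order $w\ge s$, with selection | pure | $\Theta(d^2)$ | $\tilde\Theta(d^2)$ |
| Constant order $w\ge s$, with selection | concentrated | $\Theta(d^{3/2})$ | $\Omega(d^{3/2})$ |
| Unrestricted (from [3]) | either | $\tilde O(d)$ | $\tilde O(d)$ |

## 2. RELATED WORK

Existing analyses of marginal-based synthesis mostly give upper bounds. Bernstein et al. [2] study graphical models learned from Laplace-perturbed clique tables. The work closest to ours is that of Li et al. [15], discussed above. They assume that the empirical distribution factorizes, whereas we assume that the population does. Lebeda et al. [14] find the optimal Gaussian factorization mechanism for a given marginal workload, where the objective is the variance of the cells.

Lower bounds for all private mechanisms cannot give our results, because private hypothesis selection [3] needs only nearly linearly many records. Kamath et al. [13] observe that rare coordinates make direct noise addition wasteful for product distributions, and they avoid the loss by clipping records. We borrow their use of rare values and hide these values among high-entropy bits, which makes merging ineffective.

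Our proof draws on several known ideas. Differentiating with respect to the law of one record is the basis of score attacks [5]. Assouad's method for adaptive protocols is developed by Acharya et al. [1]. Girish et al. [10] use martingales to bound Fourier coefficients of adaptive algorithms in a different model. Section 4.4 is an averaged packing argument in the style of [12]. To our knowledge, the control of adaptive tables through a sequence of Fourier norms (Section 4.2) is new.

Lyu et al. [16] show that the threshold mechanism of [6], which has no cutoff on positive answers, is not differentially private. Our statements about threshold tests concern the valid version with a cutoff.

## 3. PROBLEM FORMULATION

### 3.1 Problem Statement

The dataset $D$ consists of $n$ independent records from a distribution $P$. Neighboring datasets differ in the value of one record. We say that $P$ *factorizes* over a junction tree if, after rooting the tree,
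$$P(x)=\prod_C P(x_{C\setminus S_C}\mid x_{S_C}),$$
where $C$ ranges over the cliques and $S_C$ is the possibly empty separator between $C$ and its parent.

We consider the following problem: *given a family of distributions, output a distribution $Q$ with $\mathbb E\,\mathrm{TV}(Q,P)\le\alpha$ for every $P$ in the family.* A mechanism that does so *learns* the family. The output $Q$ need not factorize. Throughout, $0<\alpha\le1/48$.

### 3.2 Table Mechanisms

Let $T_C(D)$ be the table of counts on an attribute set $C$. Its *order* is $|C|$.

*Definition 1. (Table mechanism)* A table mechanism runs for at most $N$ rounds, where $N$ is finite but arbitrary. In round $j$, it uses its coins and the earlier answers to choose a set $C_j$ and a number $u_j>0$, and receives
$$T_{C_j}(D)+Z_j/u_j .$$
The entries of $Z_j$ are fresh independent standard Laplace or standard Gaussian variables. The output is any function of the *transcript*, that is, the coins and the answers. The mechanism has *budget* $(\gamma,\eta)$, where $\gamma\in\{1,2\}$, if $\sum_j u_j^\gamma\le\eta^\gamma$ on every run.

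The case $\gamma=1$, for which we use Laplace noise, is the usual accounting for $\epsilon$-differential privacy with $\epsilon=2\eta$. The case $\gamma=2$ with Gaussian noise is the usual accounting for $\rho$-zero-concentrated privacy [4] with $\rho=\eta^2$. We assume $\eta\le1$. Once its graph is given, JTree is a table mechanism.

### 3.3 Fourier Norms

For $S\subseteq[m]$ and $y\in\{\pm1\}^m$, let $\chi_S(y)=\prod_{i\in S}y_i$. For a real function $g$ on this cube, put
$$\hat g(S)=\mathbb E_y[g(y)\chi_S(y)],\qquad \|g\|_q=\Big(\sum_S|\hat g(S)|^q\Big)^{1/q}.$$

For $q\ge2$, the second derivative of a squared $L_q$ norm in direction $h$ is at most $2(q-1)\|h\|^2$ [20]. We use two standard consequences. For a fixed $g$ and a centered random function $h$,
$$\mathbb E\|g+h\|_q^2\le\|g\|_q^2+(q-1)\,\mathbb E\|h\|_q^2. \tag{1}$$
For independent centered real variables $\xi_z$ and constants $b_z$,
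$$\Big(\mathbb E\Big|\sum_z b_z\xi_z\Big|^q\Big)^{2/q}\le(q-1)\sum_z b_z^2\,(\mathbb E|\xi_z|^q)^{2/q}. \tag{2}$$

Below, $K$ denotes a constant that depends only on $s$ and may change between occurrences.

## 4. OUR LOWER BOUNDS

Our argument has four steps.

1. **Build the hard distributions.** Each parameter is visible only in a small fraction of the records.
2. **Bound the effect of one record.** A table contributes exponentially little, in its number of bits, to the relevant Fourier coefficients, whatever is measured afterwards.
3. **Account for the budget.** Most parameters receive too little budget to be estimated.
4. **Allow private selection.** A separate coupling handles selection on tables of bounded order.

### 4.1 Constructing the Hard Distributions

Fix integers $k\ge2$ and $s,L\ge1$, with $s=1$ or $L=1$. A record has attributes $A_1,\dots,A_k\in\{0,\dots,L\}$ and *bits* $B_1,\dots,B_m\in\{\pm1\}$. We take $m=k$ if $s=1$, and any $m\ge(s+1)k$ otherwise.

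The $A_i$ are independent and take each nonzero value with probability $1/(kL)$. Let $\nu$ be their joint law. Let $U_i=\{i\}\cup S_i$, where $S_1,\dots,S_k$ are disjoint $(s-1)$-subsets of $\{k+1,\dots,m\}$. For $\theta\in[0,1]^{k\times L}$, with the convention $\theta_{i,0}=0$, define
$$P_{\theta,U}(a,y)=\nu(a)\,2^{-m}\prod_{i=1}^k\big(1+\theta_{i,a_i}\chi_{U_i}(y)\big). \tag{3}$$
This distribution factorizes over the disjoint cliques $\{A_i\}\cup B_{U_i}$ and the remaining single bits. The family $\mathcal H(k,s,L)$ consists of all $P_{\theta,U}$ whose parameters lie in $\{0,\theta_*\}$, where $\theta_*=48\alpha$.

EXAMPLE 1. *Take $s=L=1$. Changing the $i$th parameter moves two expected counts of the table on $(A_i,B_i)$ by $\theta_*n/(2k)$. If all $k$ cliques are measured, the Laplace scale is $2k/\epsilon$, which suggests that about $k^2/(\alpha\epsilon)$ records are needed. Now suppose instead that the bits were absent and the task were to estimate the probabilities of the rare values. Merging everything into one table would give $k$ cells with $\Theta(n/k)$ records each, at scale only $2/\epsilon$. The bits obstruct this gain, because every bit in a table doubles the number of cells that share the signal.*

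We first show that learning the distribution requires learning most of its parameters.

LEMMA 1. *There is an estimate $\hat\theta$, computed from $Q$ and $U$, with the following property. If $\mathbb E\,\mathrm{TV}(Q,P_{\theta,U})\le\alpha$, then the expected fraction of wrong entries of $\hat\theta$ is at most $e/12<1/4$.*

PROOF. For $c\ne0$, let $E^\pm_{i,c}$ be the event that $A_i=c$, every other $A_l$ is zero, and $\chi_{U_i}(B)=\pm1$. These events are disjoint, and
$$P_{\theta,U}(E^+_{i,c})-P_{\theta,U}(E^-_{i,c})=\pi\theta_{i,c},\qquad \pi=\frac{(1-1/k)^{k-1}}{kL}\ge\frac1{ekL}.$$
Let $\hat\theta_{i,c}$ be the point of $\{0,\theta_*\}$ nearest to $(Q(E^+_{i,c})-Q(E^-_{i,c}))/\pi$. Each wrong entry contributes at least $\pi\theta_*/2$ to the $\ell_1$ distance between $Q$ and $P_{\theta,U}$. Hence the total variation distance is at least $\theta_*/(4e)=12\alpha/e$ times the fraction of wrong entries. □

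### 4.2 Bounding the Effect of One Record

Fix a dataset $D'$ of $n-1$ records and run the mechanism on its tables. Adding a record $x$ shifts one cell in each table. The transcript law on $D'\cup\{x\}$ therefore has density $\Lambda_N(x)$ with respect to the law on $D'$, where
$$\Lambda_j(x)=\prod_{l\le j}\big(1+\xi_l(x)\big),\qquad \xi_l(x)=\frac{f(Z_l(x_{C_l})-u_l)}{f(Z_l(x_{C_l}))}-1,$$
and $f$ is the standard noise density. After the mechanism stops, we set $u_l=\xi_l=0$.

Given the past, $\xi_l$ is centered and independent across cells. For Laplace noise, $|\xi_l|\le e^{u_l}-1\le2u_l$. For Gaussian noise, $|\xi_l|\le u_l(|Z|+1)e^{|Z|}$, where $Z$ is the noise in the cell. In both cases its conditional $L_q$ norm is at most $Ku_l$ for all $q\le2s+2$.

Now fix the values $a$ of $A_1,\dots,A_k$, and view $\Lambda_j$ and $\xi_j$ as functions of the bits. Let $I_j$ index the bits in $C_j$, and let $t_j=|I_j|$. The next lemma shows that one measurement gains an exponential factor whenever we pass to a larger norm exponent.

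LEMMA 2. *Let $\xi$ depend on a set $I$ of $t$ bits. Suppose that its $2^t$ values are independent and centered, with $L_{q'}$ norms at most $Ku$. For every fixed $g$ and $2\le q\le q'\le2s+2$,*
$$\mathbb E\|g\xi\|_{q'}^2\le Ku^2\,2^{-2t(1/q-1/q')}\,\|g\|_q^2 .$$

PROOF. We have $\widehat{g\xi}(S)=\sum_z b_{S,z}\xi_z$, where $b_{S,z}=\mathbb E_y[g\chi_S\mathbf 1(y_I=z)]$. Parseval's identity on the bits in $I$ and Jensen's inequality give
$$\sum_z b_{S,z}^2=2^{-t}\sum_{S'\subseteq I}\hat g(S\triangle S')^2\le(2^{-t}G_S)^{2/q},\qquad G_S=\sum_{S'\subseteq I}|\hat g(S\triangle S')|^q.$$
Partition the sets $S$ according to $S\setminus I$. Each class has $2^t$ members and a common value $G$ of $G_S$, and these values sum to $\|g\|_q^q$. By (2),
$$\mathbb E\|g\xi\|_{q'}^{q'}\le(Ku)^{q'}\,2^{t-tq'/q}\sum_{\text{classes}}G^{q'/q}\le(Ku)^{q'}\,2^{t-tq'/q}\,\|g\|_q^{q'}.$$
Raising to the power $2/q'$ and applying Jensen's inequality proves the claim. □

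Put $\kappa=1/(s(s+1))$. We define the *load* of a nonempty set $R$ of bits by
$$\ell(R)=\sum_{j:\,R\subseteq I_j}u_j^2\,2^{-\kappa t_j}.$$
For $\lambda>0$, a set $V$ of $s$ bits is *overloaded* if $\ell(R)>\eta^2\lambda^{|R|}$ for some nonempty $R\subseteq V$. Loads are determined by the transcript and do not involve $a$.

LEMMA 3. *If $V$ is not overloaded on any run, then for every $D'$ and $a$,*
$$\mathbb E\max_{S\supseteq V}|\hat\Lambda_N(S)|\le K\eta\lambda^{s/2}.$$

PROOF. Let $\Pi_R$ keep the Fourier coefficients at the sets $S\supseteq R$ and delete the others. For $R\subseteq V$, define
$$q_R=2|R|+2,\qquad X_R(j)=\|\Pi_R\Lambda_j\|_{q_R}^2 .$$
Since $\Lambda_j$ is a martingale, each $X_R$ is a submartingale.

Multiplication by $\xi_j$ changes a frequency only inside $I_j$. Hence
$$\Pi_R(\xi_j\Lambda_{j-1})=\Pi_R\big(\xi_j\,\Pi_{R\setminus I_j}\Lambda_{j-1}\big).$$
The operator $\Pi_R$ does not increase any of our norms. If $R$ meets $I_j$, then $2(1/q_{R\setminus I_j}-1/q_R)\ge\kappa$. Thus (1) and Lemma 2 yield
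$$\mathbb E[X_R(j)\mid\text{past}]\le(1+Ku_j^2)X_R(j-1)+F_j,$$
where $F_j=Ku_j^2\,2^{-\kappa t_j}X_{R\setminus I_j}(j-1)$ if $R$ meets $I_j$, and $F_j=0$ otherwise.

The product $\prod_{l\le j}(1+Ku_l^2)$ is known before the $j$th answer. It lies in $[1,e^K]$, because $\sum_l u_l^2\le1$. Dividing by it and summing over the rounds gives
$$\mathbb EX_R(N)\le e^K\Big(X_R(0)+\sum_j\mathbb EF_j\Big). \tag{4}$$
In particular, $\mathbb EX_\emptyset(N)\le e^K$.

For nonempty $R$, we have $X_R(0)=0$. Group the rounds by $R'=R\cap I_j$. The choices $u_j$ and $I_j$ precede the $j$th answer, and
$$X_{R\setminus R'}(j-1)\le\mathbb E[X_{R\setminus R'}(N)\mid\text{past}].$$
The group of a nonempty $R'$ therefore contributes to $\sum_j\mathbb EF_j$ at most
$$K\,\mathbb E[\ell(R')X_{R\setminus R'}(N)]\le K\eta^2\lambda^{|R'|}\,\mathbb EX_{R\setminus R'}(N).$$
Induction on $|R|$ in (4), using $\eta\le1$, gives $\mathbb EX_R(N)\le K\eta^2\lambda^{|R|}$. Finally, $\max_{S\supseteq V}|\hat\Lambda_N(S)|\le X_V(N)^{1/2}$. □

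### 4.3 Accounting for the Budget

We now pass from one record to the whole dataset. Let $\mu_{\theta,U}$ be the transcript law when $D\sim P_{\theta,U}^n$.

LEMMA 4. *Suppose $\theta_{i,c}=0$, and obtain $\theta'$ by changing this entry to $\theta_*$. Then*
$$\mathrm{TV}(\mu_{\theta,U},\mu_{\theta',U})\le\mu_{\theta,U}(U_i\text{ is overloaded})+\frac{Kn\theta_*\eta\lambda^{s/2}}{kL}.$$

PROOF. First suppose that $U_i$ is never overloaded. Let $\Phi$ be an event of the transcript, and let $\theta_{i,c}$ vary in $[0,\theta_*]$. The records enter symmetrically, so the product rule gives
$$\frac{\partial\mu_{\theta,U}(\Phi)}{\partial\theta_{i,c}}=n\,\mathbb E\Big[\mathbf 1_\Phi\sum_x\frac{\partial P_{\theta,U}(x)}{\partial\theta_{i,c}}\,\Lambda_N(x)\Big].$$
The expectation is over $D'\sim P_{\theta,U}^{n-1}$ and a run on $D'$. By (3), the inner sum equals
$$\sum_{a:\,a_i=c}\nu(a)\,\mathbb E_y\Big[\Lambda_N(a,y)\,\chi_{U_i}(y)\prod_{l\ne i}\big(1+\theta_{l,a_l}\chi_{U_l}(y)\big)\Big].$$

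Expand the product. Since the $U_l$ are disjoint, every resulting frequency contains $U_i$. The coefficients have total absolute value at most $2^{v(a)}$, where $v(a)$ counts the $l\ne i$ with $a_l\ne0$. Moreover,
$$\sum_{a:\,a_i=c}\nu(a)2^{v(a)}=\frac{(1+1/k)^{k-1}}{kL}\le\frac e{kL}.$$
Lemma 3 now bounds the derivative in absolute value by $Kn\eta\lambda^{s/2}/(kL)$. Integration gives the second term of the claim.

For a general mechanism, stop just before the first measurement that would overload $U_i$. The bound above applies to the stopped mechanism. Let $\mathcal E$ be the event of an overload. Then $\Phi\setminus\mathcal E$ is also an event of the stopped transcript, with the same probability under any input. The claim follows from
$$\mu_{\theta,U}(\Phi)-\mu_{\theta',U}(\Phi)\le\mu_{\theta,U}(\mathcal E)+\mu_{\theta,U}(\Phi\setminus\mathcal E)-\mu_{\theta',U}(\Phi\setminus\mathcal E).\qquad\square$$

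It remains to show that few of the sets $U_i$ can be overloaded.

THEOREM 1. *Every table mechanism with budget $(\gamma,\eta)$ that learns $\mathcal H(k,s,L)$ uses*
$$n\ge c_s\,\frac{L\,k^{1+s/\gamma}}{\alpha\eta}$$
*records, where $c_s>0$ depends only on $s$.*

PROOF. Draw $\theta$ and $U$ uniformly and independently. Set $\lambda=(J/k)^{2/\gamma}$, where $J\ge1$ is a constant chosen below. Let $\mathcal E_i$ be the event that $U_i$ is overloaded. The function $x^{\gamma/2}$ is subadditive, so
$$\mathbf 1_{\mathcal E_i}\le\sum_{\emptyset\ne R\subseteq U_i}\Big(\frac{\ell(R)}{\eta^2\lambda^{|R|}}\Big)^{\gamma/2}\le\sum_j\Big(\frac{u_j}\eta\Big)^\gamma2^{-\kappa t_j/2}\sum_{\emptyset\ne R\subseteq U_i\cap I_j}\Big(\frac kJ\Big)^{|R|}. \tag{5}$$

Fix $c$. Condition on $\theta$, on the sets $S_l$ of the indices $l$ that have a nonzero parameter, and on the transcript. We claim that, for every set $I$ of $t$ bits and $1\le r\le s$,
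$$\sum_{i:\,\theta_{i,c}=0}\mathbb E\,\#\{R\subseteq U_i\cap I:|R|=r\}\le2^{s+1}t^rk^{1-r}. \tag{6}$$

For $s=1$, the left side is at most $t$. For $s\ge2$, we have $L=1$, and the data distribution does not depend on $S_i$ when $\theta_{i,1}=0$. Such an $S_i$ is therefore conditionally uniform among the $(s-1)$-subsets of a pool of at least $k$ bits. List its elements in random order. Any $h$ specified elements all lie in $I$ with probability at most $(t/k)^h$. The sets $R$ containing $i$ contribute at most $2^st(t/k)^{r-1}$ in total, since they require $i\in I$. The other sets contribute at most $2^sk(t/k)^r$. This proves (6).

Combining (5), (6) and the budget constraint gives
$$\frac1k\sum_i\Pr[\theta_{i,c}=0\text{ and }\mathcal E_i]\le2^{s+1}\sum_{r=1}^sJ^{-r}\sup_{t\ge0}t^r2^{-\kappa t/2}.$$
Choose $J$, depending only on $s$, so that the right side is at most $1/8$. Conditional on $\theta_{i,c}=0$, the first term in Lemma 4 is then at most $1/4$ on average.

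If $n<c_sLk^{1+s/\gamma}/(\alpha\eta)$ for a small enough $c_s$, the second term is also at most $1/4$. The two transcript laws in Lemma 4 are then at average distance at most $1/2$. Any estimate of $\theta_{i,c}$ from the transcript and $U$ therefore errs with average probability at least $1/4$. This contradicts Lemma 1. □

### 4.4 Allowing Private Selection

Practical synthesizers also spend budget on choosing which tables to measure. For datasets of equal size, let
$$\Delta_w(D,D')=\max_{|C|\le w}\tfrac12\|T_C(D)-T_C(D')\|_1,$$
where the norm is the ordinary $\ell_1$ norm of a table.

*Definition 2. (Order-$w$ mechanism)* A mechanism $\mathcal M$ has order $w$ and budget $(\gamma,\eta)$ if, for all $D$ and $D'$ of size $n$,
$$\mathrm{KL}(\mathcal M(D)\,\|\,\mathcal M(D'))\le(2\eta\,\Delta_w(D,D'))^\gamma .$$

This definition covers noisy tables of order at most $w$. It also covers the exponential mechanism [19] and threshold tests with a cutoff, when their scores are functions of such tables and are calibrated to global sensitivity. Indeed, two tables at distance $\Delta$ are linked by $\Delta$ single-record moves, so every score changes by at most $\Delta$ times its sensitivity. A pure step with parameter $\epsilon_j$ then has divergence at most $\min\{\epsilon_j\Delta,(\epsilon_j\Delta)^2/2\}$. A Gaussian table has divergence at most $u_j^2\Delta^2$. The chain rule adds these bounds over adaptive steps.

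THEOREM 2. *There is an absolute constant $c>0$ such that, if $\eta w\log k\le ck^{1/\gamma}$, every order-$w$ mechanism with budget $(\gamma,\eta)$ that learns $\mathcal H(k,1,1)$ uses $n\ge ck^{1+1/\gamma}/(w\alpha\eta)$ records.*

PROOF. Draw $D_0$ with all parameters zero. For every record and every $i$ with $A_i=1$, mark the entry $B_i$ independently with probability $\theta_*$. Draw $\theta$ uniformly. Obtain $D_\theta$ by setting the marked entries $B_i$ to $+1$ whenever the $i$th parameter is nonzero. This dataset has the law required by (3).

Column $i$ has $M_i\sim\mathrm{Bin}(n,\theta_*/k)$ marks, and $\Delta_w(D_\theta,D_0)\le w\max_iM_i$. Convexity of divergence and the Chernoff bound give
$$I(\theta;Q)\le\mathbb E\big(2\eta w\max_iM_i\big)^\gamma\le\big(K\eta w\,(n\alpha/k+\log k)\big)^\gamma .$$
The entries of $\theta$ are independent. Lemma 1 and Fano's inequality therefore give
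$$I(\theta;Q)\ge k\,(\ln2-h(1/4))\ge k/8,$$
where $h$ is the binary entropy in nats. Comparing the two bounds proves the theorem. □

The sampling step of [6] does not remove this obstacle. Suppose that one pure order-$w$ step runs on a Bernoulli sample of rate $\beta\ge1/n$, with the amplified parameter $\epsilon_a=\ln(1+(e^\epsilon-1)/\beta)$ and $\epsilon\le1$. Use the same sample in both coupled datasets. Since $\beta\epsilon_a\le2\epsilon$ and $\epsilon_a\le\ln(1+2n)$, this step adds $O(w\epsilon n\alpha/k+w\log k\log(1+2n))$ to the information bound. For fixed $w$, $\alpha$ and $\epsilon$, we still obtain $n=\Omega(k^2)$.

## 5. TIGHTNESS OF THE BOUNDS

In this section, we derive Table 1. We may *fuse* $A_i$ and $B_i$ into one attribute, which has four values when $L=1$. Every table of fused attributes is a table of the original ones, so Theorem 1 still applies. Theorem 2 also applies, since a table of $w$ fused attributes contains at most $w$ bits. Unused attribute values only add cells of pure noise.

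### 5.1 Results for a Known Graph

THEOREM 3. *(a) For every junction tree with $k$ cliques of at most $p$ cells, a table mechanism with budget $(\gamma,\eta)$ achieves expected error at most*
$$\sqrt{\frac{kp}{n}}+\frac{p\,k^{1+1/\gamma}}{\eta n}.$$
*(b) For every $k\ge2$ and even $p\ge4$, there is such a junction tree on which every table mechanism needs $\Omega(pk^{1+1/\gamma}/(\alpha\eta))$ records. Its attributes are binary when $p=4$.*

*(c) For fixed $s$ and $\alpha$, on every triangulated graph with $d\ge2$ four-valued attributes and cliques of size at most $s$, the sample complexity of table mechanisms is $\Theta(d^{1+1/\gamma}/\eta)$.*

PROOF. For (a), measure each clique with $u=\eta/k^{1/\gamma}$ and replace negative counts by zero. Form $Q$ from the resulting conditional distributions, using a uniform distribution when a denominator vanishes. Let $Q^0$ be the model formed from the exact counts. Its clique marginals are the empirical ones.

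The subadditivity theorem of Daskalakis and Pan [8] states that, for two distributions with a common factorization, the squared Hellinger distance is at most the sum of the squared Hellinger distances between their marginals on the factors. Each clique contributes at most $p/(2n)$ in expectation. Hence $\mathbb E\,\mathrm{TV}(P,Q^0)\le\sqrt{kp/n}$.

Normalizing nonnegative vectors $v\ne0$ and $v'$ gives distributions at total variation distance at most $\|v-v'\|_1/\|v\|_1$. Coupling $Q^0$ and $Q$ clique by clique therefore bounds their distance by the total $\ell_1$ error of the tables divided by $n$. Its expectation is at most $kp/(un)$, which proves (a).

For (b), apply Theorem 1 with $s=1$ and $L=p/2-1$. For (c), the upper bound follows from (a). The fused family $\mathcal H(d,1,1)$ consists of product distributions, which factorize over every graph. Theorem 1 then gives the lower bound. □

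The mechanism in (a) has order $s$ when the cliques have at most $s$ attributes. Together with Theorem 2, this gives the known-graph entries for mechanisms with selection.

### 5.2 Results for an Unknown Graph

Let $\mathcal F$ contain all distributions on $d$ four-valued attributes that factorize over some junction tree with cliques of size at most $s$. Enumerating the structures and rounding their conditional probabilities gives a $\delta$-cover of $\mathcal F$ in total variation. The cover lies in $\mathcal F$, and the logarithm of its size is $O(d\log(d/\delta))$ for fixed $s$.

THEOREM 4. *Fix $s\ge2$ and $\alpha$, and let $d\ge2(s+1)$. The number of records that table mechanisms need to learn $\mathcal F$ is $\Omega(d^{1+s/\gamma}/\eta)$ and $O(d^{1+s/\gamma}\log^3d/\eta)$. For $\epsilon\le1$, an $\epsilon$-differentially private mechanism of order $s$ learns $\mathcal F$ with $O(d^2\log^3d/\epsilon)$ records.*

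PROOF. The lower bound is Theorem 1 for the fused family with $k=\lfloor d/(s+1)\rfloor$, $m=d$ and $L=1$.

For the upper bounds, suppose that $P,Q\in\mathcal F$ agree within $\delta\le1/2$ on all $s$-way marginals, and let $M=(P+Q)/2$. Write $P$ as a Bayesian network in which each attribute and its parents lie in a clique. The entropy $H(M)$ is at most the sum of the corresponding conditional entropies under $M$. By continuity of entropy on tables of bounded size,
$$H(M)\le H(P)+Kd\,\delta\log(1/\delta).$$
The same holds with $Q$ in place of $P$. Pinsker's inequality now gives
$$\tfrac12\mathrm{TV}(P,Q)^2\le H(M)-\tfrac12\big(H(P)+H(Q)\big)\le Kd\,\delta\log(1/\delta).$$
It therefore suffices to match the marginals within $\delta=c/(d\log d)$ with probability $1-\alpha/2$, where $c$ is a small constant. With $n=\Omega(d^2\log^3d)$ and a sufficiently large implied constant, the sampling error of all these marginals is at most $\delta/8$ with probability $1-\alpha/4$.

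For the table mechanism, measure all $\binom ds$ tables with equal budgets. With probability $1-\alpha/4$, the normalized noise in every table is $O(d^{s/\gamma}\log d/(\eta n))$, which is at most $\delta/8$ at the stated sample size. Output the member of a $\delta/8$-cover that minimizes the largest discrepancy from these tables.

For the order-$s$ mechanism, apply the exponential mechanism to the same cover with score $-\max_{|C|=s}\|T_C(D)-nQ_C\|_1$. The score changes by at most $2\Delta_s$ between datasets. With probability $1-\alpha/4$, its normalized value is within $O(d\log d/(\epsilon n))\le\delta/8$ of the best in the cover [19]. □

Under pure privacy, selection is thus worth a factor of $d^{s-1}$, up to logarithms, when the graph is unknown.

### 5.3 Comparison with Unrestricted Mechanisms

Bun et al. [3] prove the following. Given $W$ candidates, one of which is within $\alpha$ of $P$, an $\epsilon$-differentially private algorithm finds one within $4\alpha$ with probability $1-\zeta$, using $O(\log(W/\zeta)(\alpha^{-2}+(\alpha\epsilon)^{-1}))$ records. Applied to the cover above, this learns $\mathcal F$ with $\tilde O(d)$ records for fixed parameters. Pure privacy implies concentrated privacy [4], so this gives the last row of Table 1.

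That algorithm takes exponential time, but the gap on $\mathcal H(k,1,1)$ is not computational. For each record with exactly one nonzero $A_i$, form the derived value $(i,B_i)$, and release one Laplace histogram of these values. The $2k$ cells estimate the parameters with expected error $O(\sqrt{k/n}+k/(\epsilon n))$ each. By (3), this also bounds the total variation error. The step is outside our model because the bit that it reads depends on the record.

## 6. CONCLUSION

We have determined the number of records that noisy marginal tables need to preserve a junction tree distribution with bounded cliques and four-valued attributes. For fixed accuracy, the answer is tight up to a constant for a known graph and up to logarithms for an unknown one. Merging, adaptivity and post-processing cannot reach the nearly linear rate of unrestricted private mechanisms.

The bounds concern worst-case total variation error for independent records, with $\eta\le1$. They do not rule out useful gains on particular datasets. We have treated tables of arbitrary order and private selection separately, and their combination remains open. Section 5.3 suggests that the larger gains lie in measuring derived attributes.
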